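# Stars or Thumbs: What an Average Rating Is Worth

Claude

*Autonomous unpublished manuscript*

Platforms collect ratings on a fine scale and then display their average. This paper asks how many binary ratings one averaged rating can be worth, in Murphy's (2025) model of review design. For a $k$-star scale the exact answer is a sum of odd reciprocals that grows like $\log k$. It equals $8/3$ for five stars and is below six for a hundred. The bound holds for all signal distributions, at every signal strength, and under self-selected reporting. It is sharp already for log-concave tastes. Between long scales the exchange rate is a staircase: as $m$ grows, the largest possible advantage of $m^\gamma$ stars over $m$ stars converges to $\lceil\gamma\rceil$.

## 1 Introduction

A reviewer chooses among five stars, but the next customer often reads a single number. Information is therefore compressed twice: an experience becomes a grade, and the grades become an average.

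Murphy (2025) studies the first compression. In his model fewer people answer a finer question, so a platform weighs the content of a review against its frequency. He shows that a well-placed binary question beats full disclosure if it is answered 3.25 times as often. That guarantee concerns generalized normal tastes and vanishingly weak signals. He also assumes that the platform processes every review, and sets aside the need to summarize them.

I ask what becomes of this trade-off when decisions rest on the average. How much more often must a binary question be answered to beat a star average, *whatever* the reviewers' tastes?

The main result is that the exact threshold for $k$ stars is

$$
C_k=\sum_{j=1}^{\lfloor (k-1)/2\rfloor}\frac1{2j-1}+\sum_{j=1}^{\lceil (k-1)/2\rceil}\frac1{2j-1}=\log k+O(1). \tag{1}
$$

For a reader who uses the whole histogram of ratings, the threshold is $k-1$.

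| Number of stars | 3 | 4 | 5 | 7 | 10 | 100 |
|---|---|---|---|---|---|---|
| Reader uses the average | 2 | 7/3 | 8/3 | 3.07 | 3.46 | 5.87 |
| Reader uses the histogram | 2 | 3 | 4 | 6 | 9 | 99 |

A star rating answers $k-1$ nested yes/no questions, and the average gives every answer the same weight. Questions far from the typical rating isolate rarer and stronger evidence, so equal weighting underuses them. The $j$th question on either side of a typical grade turns out to contribute at most $1/(2j-1)$ of what it would be worth if asked alone.

The second result compares two star scales. The information in an average is essentially subadditive in the number of digits of the scale: one rating with about $mn$ grades is worth no more than one with $m$ grades plus one with $n$. For long scales this bound is asymptotically exact, and the exchange rate rises in integer steps.

Section 2 sets up the model. Section 3 derives the exchange rate between stars and binary ratings, and Section 4 turns to the choice of scale. Section 5 contains extensions and Section 6 concludes. Proofs are in the Appendix.

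### 1.1 Related Literature

The model, the measure of learning efficiency and the form of self-selection come from Murphy (2025). Besbes and Scarsini (2018) and Acemoglu et al. (2022) study social learning from summaries of reviews. Closest in its treatment of averages is Garg and Johari (2021), who derive large deviations rates for rankings by average score and use them to compare scales on experimental data. Garg and Johari (2019) and Shan, Sun, and Wang (2026) optimize binary scales for ranking. Hu, Ahn, and Jasin (2026) trade scale length against completion in an ordered probit model, and calibrate a five-point answer at about 1.7 binary answers. I instead find the exact worst case over all signal distributions.

Whether to use many coarse reports or a few fine ones is also a classical question in decentralized detection (Tsitsiklis 1988; Chamberland and Veeravalli 2003). The strongest distribution-free guarantees I know are the reverse data processing inequalities of Bhatt et al. (2021), Pensia, Jog, and Loh (2024), and Kazemi, Pensia, and Jog (2025). Up to constant factors, they bound the loss from binary quantization by the number of signal values or by the logarithm of the inverse divergence. When signals are weak, this leaves a bound linear in $k$. For averages I obtain a logarithmic bound, with the exact constant for every $k$. My extremal example uses the same kind of inverse-square tails as their worst cases.

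The error rate of a test based on a sum is due to Chernoff (1952), and Proposition 1 adapts it to random participation. The variational formula (2) is the familiar duality between Hellinger transforms and exponential loss (see Nguyen, Wainwright, and Jordan 2009). To my knowledge, Lemma 2 and Theorems 1–3 are new.

## 2 Model

The state is $\theta\in\{L,H\}$, and both values have positive prior probability. Each of $N$ reviewers receives a real signal. Given the state, signals are independent with density $f_\theta$. I assume only that $f_L$ and $f_H$ are strictly positive and define different distributions.

A *scale* is a set of integers $Y=\{y_1<\dots<y_k\}$ with $k\ge2$. The *$k$-star scale* is $\{1,\dots,k\}$. A *rating system* is a measurable map $r:\mathbb R\to Y$. Write

$$
a_j=\mathbb P_L(r=y_j),\qquad b_j=\mathbb P_H(r=y_j).
$$

Each reviewer submits her rating independently with a probability $p\in(0,1]$ that may depend on the scale. For $k$ stars this probability is $p_k$.

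A Bayesian reader sees the number of submitted ratings and their average. She then chooses from a finite set of actions, none of which is optimal in both states. Her *regret* $\mathrm{Reg}_N$ is the expected utility she loses by not knowing the state.

For lower bounds I use the *location model* $f_L(s)=f(s+\mu)$, $f_H(s)=f(s-\mu)$. Call the taste density $f$ *admissible* if it is positive, log-concave and piecewise $C^2$. Such densities fall within Murphy's assumptions. Information is *scarce* in the limit $\mu\to0$.

### 2.1 Discussion of Model

The substantive departure from Murphy's model is what the reader sees. On a binary scale nothing changes, because the count and the average determine the histogram.

Grades are integers because an exact average of incommensurable numbers could encode the whole histogram. Rounding a star average or hiding its count can only hurt the reader, so the guarantees for binary ratings below cover those displays too.

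The restriction to two states matters. It describes a reader who must decide whether a product is good or bad. A platform ranking many quality levels may need different thresholds for different comparisons.

## 3 Quantifying the Value of an Average

### 3.1 Learning from an Average

Murphy's learning efficiency is $\nu(r)=1-\min_{\lambda\in[0,1]}\sum_j a_j^\lambda b_j^{1-\lambda}$, with the sum over grades that occur. To find its counterpart for averages, define

$$
\ell_{\lambda,z}(a,b)=\lambda a\left(1-e^{(1-\lambda)z}\right)+(1-\lambda)b\left(1-e^{-\lambda z}\right),\qquad \lambda\in(0,1),\ z\in\mathbb R .
$$

This is linear in $(a,b)$ and vanishes at $z=0$. For $a,b>0$, the weighted AM–GM inequality gives

$$
\max_z \ell_{\lambda,z}(a,b)=\lambda a+(1-\lambda)b-a^\lambda b^{1-\lambda}, \tag{2}
$$

with the maximum at $z=\log(b/a)$. Hence $\nu(r)$ is the supremum of $\sum_j\ell_{\lambda,z_j}(a_j,b_j)$ over $\lambda,z_1,\dots,z_k$.

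One can read $z_j$ as the weight of evidence assigned to grade $y_j$. A reader of the average can only use weights that are affine in the grade.

**Definition 1.** The *average efficiency* of $r$ is

$$
\bar\nu(r)=\sup_{\lambda\in(0,1),\ \alpha,\beta\in\mathbb R}\ \sum_j\ell_{\lambda,\alpha+\beta y_j}(a_j,b_j).
$$

Let $\bar\nu_Y$ be its supremum over systems on $Y$, and write $\bar\nu_k$ for the $k$-star scale.

For binary systems $\bar\nu(r)=\nu(r)$. I therefore write $\nu_2$ for $\bar\nu_2$, which is positive.

**Proposition 1.** *For every decision problem, $\lim_{N\to\infty}\mathrm{Reg}_N^{1/N}=1-p\,\bar\nu(r)$.*

Murphy's separation of frequency from quality thus survives averaging: systems are ranked by $p\,\bar\nu(r)$.

The design problem also takes a simple form. For a finite set $\Lambda\subset\mathbb R$, let

$$
V_\lambda(\Lambda)=\int\max_{z\in\Lambda}\ell_{\lambda,z}\big(f_L(s),f_H(s)\big)\,ds .
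$$

**Lemma 1.** *We have $\bar\nu_Y=\sup_{\lambda,\alpha,\beta}V_\lambda(\alpha+\beta Y)$. On a star scale it suffices to consider systems whose thresholds are equally spaced in the log-likelihood ratio $\log(f_H/f_L)$.*

### 3.2 The Exchange Rate between Stars and Thumbs

The *cuts* of $r$ are the binary systems $r^j=\mathbb 1\{r>y_j\}$, for $1\le j<k$. For $x\in[y_1,y_k]$, define

$$
C_Y(x)=\sum_{j=1}^{k-1}\frac{y_{j+1}-y_j}{|y_{j+1}-x|+|y_j-x|},\qquad C(Y)=\max_x C_Y(x).
$$

The function $C_Y$ is convex between consecutive grades, so its maximum occurs at a grade. On the $k$-star scale it occurs at a middle grade and equals the constant $C_k$ in (1).

**Theorem 1.**

*(i) For all signal densities and every rating system $r$ on a scale $Y$,*

$$
\bar\nu(r)\le C(Y)\max_{j}\nu(r^j).
$$

*(ii) There is a single family of admissible densities $(f^K)_{K>0}$ whose location models satisfy, for every scale $Y$,*

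$$
\lim_{K\to\infty}\ \lim_{\mu\to0}\ \frac{\bar\nu_Y}{\nu_2}=C(Y).
$$

Part (i) uses only boundaries that reviewers already apply. Part (ii) shows that access to every other binary question would not improve the constant. The densities $f^K$ approximate $\tfrac12\cos s$ on $[-\pi/2,\pi/2]$. For that density, Murphy's objective $f^2/(F(1-F))$ is the same at every threshold.

The upper bound rests on the following inequality. Let $c(a,b)=\sup_{\lambda,z}\ell_{\lambda,z}(a,b)$. If an event has probabilities $a$ and $b$ in the two states, then asking whether it occurred has efficiency at least $c(a,b)$.

**Lemma 2.** *Let $a,b\ge0$ and $\lambda\in(0,1)$. If $zz'\ge0$ and $|z|<|z'|$, then*

$$
\ell_{\lambda,z'}(a,b)-\ell_{\lambda,z}(a,b)\le\frac{|z'|-|z|}{|z'|+|z|}\,c(a,b).
$$

Raising the weight on an event from $(j-1)\beta$ to $j\beta$ therefore gains at most $c(a,b)/(2j-1)$. This is the source of the odd reciprocals in (1).

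**Remark 1.** Lemma 2 is false if $\lambda$ is held fixed on the right. Take $b=1$, $a=e^{-2z}$ and $z'=2z$, and send $\lambda\to0$ and then $z\to\infty$. The ratio of the left side to (2) tends to $1/2$, which exceeds $1/3$. The proof therefore moves $\lambda$, and does so differently for each cut.

**Remark 2.** For a reader of the histogram the sharp constant is $k-1$. The proof of part (i) allows real grades. Relabelling grade $j$ as $\log(b_j/a_j)$ and bounding each term of $C_Y$ by one gives $\nu(r)\le(k-1)\nu_2$. For sharpness, apply part (ii) to $Y=\{0,1,B,\dots,B^{k-2}\}$, where $C_Y(0)\to k-1$ as $B\to\infty$.

## 4 Application: Choosing the Number of Stars

Proposition 1 and Theorem 1 immediately give a rule for choosing the scale without knowing tastes.

**Corollary 1.** *If $p_2>C_kp_k$, every $k$-star system with $\bar\nu(r)>0$ has a cut with strictly lower regret for all large $N$. If $p_2<C_kp_k$, there is an admissible location model in which some $k$-star average yields faster learning than every binary system.*

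Hu, Ahn, and Jasin (2026) report that a thumbs prompt drew about three times as many ratings as a five-star prompt in a Netflix test. That ratio lies between $8/3$ and $4$. Within the model, it settles the comparison for all tastes if readers use averages, but not if they use histograms.

Averaging also limits how long a useful scale can be. Suppose $p_k$ is proportional to $k^{-\varepsilon}$ with $0<\varepsilon<1$. Then $p_kC_k\to0$, so scales beyond a length that depends only on $\varepsilon$ are never optimal. By Remark 2, no such length exists for histograms.

### 4.1 Inflated Ratings

The worst case in Theorem 1 puts the typical rating in the middle of the scale. When ratings crowd toward one end, the bound improves.

**Proposition 2.** *Let $I$ be the closed interval between the expected ratings $\mathbb E_L[r]$ and $\mathbb E_H[r]$. Then*

$$
\bar\nu(r)\le\max_{x\in I}C_Y(x)\cdot\max_j\nu(r^j).
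$$

For example, suppose good and bad products both average at least 4.5 out of five stars. The factor is then at most $1+\frac12+\frac14+\frac16=\frac{23}{12}$, so doubling participation justifies a binary scale.

### 4.2 Comparing Two Star Scales

Let $R(k,m)$ be the supremum of $\bar\nu_k/\bar\nu_m$ over all signal densities. This is the participation advantage that $m$ stars need in order to be sure of matching $k$ stars. Theorem 1 says that $R(k,2)=C_k$.

One might expect $R(k,m)$ to behave like $\log k/\log m$. In fact that ratio must be rounded up.

**Theorem 2.**

*(i) If $m\ge3$, $n\ge2$ and $2\le k\le(m-2)(n-1)+1$, then $\bar\nu_k\le\bar\nu_m+\bar\nu_n$.*

*(ii) For $k\ge2$, $\ \bar\nu_{k+1}\le\bar\nu_k+\nu_2/(k-1)$.*

*(iii) For every real $\gamma\ge1$,*

$$
\lim_{m\to\infty}R(\lfloor m^\gamma\rfloor,m)=\lceil\gamma\rceil .
$$

*The limit is unchanged if the supremum defining $R$ is restricted to admissible location models.*

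An $m$-star average can use pieces of evidence whose strengths differ by a factor of up to about $m$. Weaker evidence is rounded away, and stronger evidence is capped. Suppose there are $d$ equally valuable kinds of evidence, each much more than $m$ times as strong as the last. An $m$-star average captures only one of them. A scale with many more than $m^{d-1}$ stars can capture all $d$. Parts (i) and (ii) show that asymptotically no signal distribution favours the long scale more than this.

## 5 Extensions

### 5.1 Self-Selected Reviewers

Following Section 5.1 of Murphy (2025), let a reviewer with signal $s$ submit with probability $p\,q(s)$. The measurable function $q:\mathbb R\to[0,1]$ is the same for all scales. Redefine

$$
a_j=\int_{\{r=y_j\}}qf_L,\qquad b_j=\int_{\{r=y_j\}}qf_H,
$$

and let $\bar a$ and $\bar b$ be their sums over $j$. The number of ratings now carries information, and $p\,\bar\nu(r)$ is replaced by

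$$
\rho(r,p)=\sup_{\lambda,\alpha,\beta,z_0}\Big[p\sum_j\ell_{\lambda,\alpha+\beta y_j}(a_j,b_j)+\ell_{\lambda,z_0}(1-p\bar a,\,1-p\bar b)\Big]. \tag{3}
$$

Frequency and quality no longer separate, but the exchange rate is the same.

**Theorem 3.** *For every $q$, $\ \mathrm{Reg}_N^{1/N}\to1-\rho(r,p)$. If $C(Y)\,p\le p'\le1$, then*

$$
\max_j\rho(r^j,p')\ge\rho(r,p).
$$

The constant cannot be lowered, since $q\equiv1$ is allowed.

### 5.2 A Fixed Number of Ratings

A consumer with exactly $n$ ratings in hand has error exponent $-n\log(1-\bar\nu(r))$. Using $t\le-\log(1-t)\le t/(1-t)$, Theorem 1 bounds her exchange rate by

$$
\frac{\log(1-\bar\nu(r))}{\log(1-\nu_2)}\le\frac{C(Y)}{1-\bar\nu(r)} .
$$

So $C(Y)$ is also her sharp constant when information is scarce. I have not determined whether the denominator on the right can be dropped for strong signals.

## 6 Conclusion

The value of a fine rating scale depends on how its ratings are read. A histogram can gain as much as one binary question from each added grade. An average gains at most logarithmically, and five stars are worth at most $8/3$ thumbs. A platform whose users read averages can therefore sometimes rule out a long scale from participation data alone. It still needs to know something about tastes to decide where the binary cut should go.

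## References

Acemoglu, D., A. Makhdoumi, A. Malekian, and A. Ozdaglar (2022): "Learning from reviews: The selection effect and the speed of learning". *Econometrica* 90(6).

Besbes, O. and M. Scarsini (2018): "On information distortions in online ratings". *Operations Research* 66(3).

Bhatt, A., B. Nazer, O. Ordentlich, and Y. Polyanskiy (2021): "Information-distilling quantizers". *IEEE Transactions on Information Theory* 67(4).

Chamberland, J.-F. and V. V. Veeravalli (2003): "Decentralized detection in sensor networks". *IEEE Transactions on Signal Processing* 51(2).

Chernoff, H. (1952): "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations". *Annals of Mathematical Statistics* 23(4).

Garg, N. and R. Johari (2019): "Designing optimal binary rating systems". *AISTATS*. arXiv:1806.06908.

Garg, N. and R. Johari (2021): "Designing informative rating systems: Evidence from an online labor market". *Manufacturing & Service Operations Management* 23(3). arXiv:1810.13028.

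Hu, R., H.-S. Ahn, and S. Jasin (2026): "Designing customer feedback for subscription boxes". arXiv:2610.34726.

Kazemi, H., A. Pensia, and V. Jog (2025): "The sample complexity of distributed simple binary hypothesis testing under information constraints". arXiv:2506.13686.

Murphy, M. J. H. (2025): "Reviews or ratings: Quantifying information loss from coarsening". Working paper, University of Pennsylvania.

Nguyen, X., M. J. Wainwright, and M. I. Jordan (2009): "On surrogate loss functions and $f$-divergences". *Annals of Statistics* 37(2).

Pensia, A., V. Jog, and P.-L. Loh (2024): "Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities". *IEEE Transactions on Information Theory* 70(1).

Shan, L., A. Sun, and J. Wang (2026): "Two is better than one: Optimizing binary rating scales for online platforms". arXiv:2611.23626.

Tsitsiklis, J. N. (1988): "Decentralized detection by a large number of sensors". *Mathematics of Control, Signals, and Systems* 1(2).

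## A Proofs

### A.1 Proofs for Section 3

I begin with a version of Chernoff's theorem for vectors of sums.

**Lemma 3.** *Let $P_L,P_H$ be positive probability vectors on a finite set $\mathcal X$, and let $\phi:\mathcal X\to\mathbb Z^d$. Let $\mathcal V$ be the span of the constant function and the coordinates of $\phi$. Then*

$$
\Phi(\lambda,z)=\lambda\,\mathbb E_Le^{(1-\lambda)z}+(1-\lambda)\,\mathbb E_He^{-\lambda z}
$$

*attains a minimum $\Phi^*$ on $(0,1)\times\mathcal V$. At a minimizer,*

$$
Q_L=P_Le^{(1-\lambda)z}/\Phi^*\qquad\text{and}\qquad Q_H=P_He^{-\lambda z}/\Phi^*
$$

*are probability vectors, and $z$ has mean zero under each. A reader who observes $\sum_{i\le N}\phi(X_i)$, with the $X_i$ i.i.d. from $P_\theta$, has $\mathrm{Reg}_N^{1/N}\to\Phi^*$.*

*Proof.* We have $\Phi(\lambda,0)=1$, so the minimum exists if $\inf\Phi=1$. Otherwise, note that $\Phi(\lambda,z)\ge\sum P_L^\lambda P_H^{1-\lambda}$, which tends to $1$ as $\lambda\to0$ or $1$. A minimizing sequence therefore keeps $\lambda$ in a compact subinterval of $(0,1)$. There $\Phi$ is uniformly coercive in $z$, so the minimum is attained.

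The first-order condition in $z$ is

$$
\mathbb E_L[\psi e^{(1-\lambda)z}]=\mathbb E_H[\psi e^{-\lambda z}]\qquad\text{for all }\psi\in\mathcal V.
$$

Taking $\psi=1$ shows that both $Q_\theta$ are probability vectors. They give the same mean to every element of $\mathcal V$. The first-order condition in $\lambda$ then says that their common mean of $z$ is zero. Consequently, both Kullback–Leibler divergences $D(Q_\theta\|P_\theta)$ equal $-\log\Phi^*$.

Let $e_N=\sum_o\min\{\mathbb P_L(o),\mathbb P_H(o)\}$, where $o$ ranges over the possible observations. Each state has an optimal action, and each of the finitely many actions is strictly suboptimal in some state. Hence $\mathrm{Reg}_N$ lies between two positive constant multiples of $e_N$.

The sum $\sum_i z(X_i)$ is a function of the observation. By Markov's inequality,

$$
e_N\le\mathbb P_L\Big(\sum_i z(X_i)\ge0\Big)+\mathbb P_H\Big(\sum_i z(X_i)<0\Big)\le2(\Phi^*)^N .
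$$

For the reverse bound, $Q_H-Q_L$ lies in $\mathcal V^\perp$, which has a basis of integer vectors. Choose an integer vector $n_L=NQ_L+O(1)$ with total $N$. Choose also an integer vector $w=N(Q_H-Q_L)+O(1)$ in $\mathcal V^\perp$. For large $N$, the vectors $n_L$ and $n_H=n_L+w$ are histograms of $N$ draws that produce the same observation. By Stirling's formula, $n_\theta$ has probability $\exp(-ND(Q_\theta\|P_\theta)+o(N))$ in state $\theta$. So $e_N\ge(\Phi^*)^Ne^{o(N)}$. □

*Proof of Proposition 1.* Apply Lemma 3 to the outcomes in $Y\cup\{\emptyset\}$ that have positive probability, where $\emptyset$ means no submission. These are the same in both states. Set $\phi(y)=(1,y)$ and $\phi(\emptyset)=(0,0)$. The elements of $\mathcal V$ are affine on $Y$ and take an arbitrary value $z_0$ at $\emptyset$. Thus

$$
1-\Phi=p\sum_j\ell_{\lambda,\alpha+\beta y_j}(a_j,b_j)+(1-p)\,\ell_{\lambda,z_0}(1,1).
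$$

By (2), the last term has maximum zero. □

One consequence of the case $p=1$ is used repeatedly. If $\bar\nu(r)>0$, the supremum in Definition 1 is attained with $\beta\neq0$, and the optimal weights have the form

$$
z_j=\beta(y_j-x),\qquad x\text{ between }\mathbb E_L[r]\text{ and }\mathbb E_H[r]. \tag{4}
$$

Indeed, $x$ is the mean grade under both $Q_L$ and $Q_H$, and these are exponential tilts of $P_L$ and $P_H$ in opposite directions.

*Proof of Lemma 1.* By linearity,

$$
\sum_j\ell_{\lambda,\alpha+\beta y_j}(a_j,b_j)=\int\ell_{\lambda,\alpha+\beta r(s)}\big(f_L(s),f_H(s)\big)\,ds.
$$

Exchanging suprema and choosing $r(s)$ pointwise gives the formula.

For the second claim, put $\xi=\log(f_H/f_L)$ and

$$
\chi(t)=\lambda e^{-(1-\lambda)t}+(1-\lambda)e^{\lambda t}-1.
$$

The function $\chi$ is strictly convex with minimum $\chi(0)=0$. Direct substitution gives

$$
\ell_{\lambda,z}(f_L,f_H)=f_L^\lambda f_H^{1-\lambda}\,\big[\chi(\xi)-\chi(\xi-z)\big]. \tag{5}
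$$

In an arithmetic progression with step $\beta>0$, the best weight switches from $z$ to $z+\beta$ at $\xi=z+u$, where $\chi(u)=\chi(u-\beta)$. These switching points are equally spaced. □

*Proof of Lemma 2.* Since $\ell_{\lambda,-z}(a,b)=\ell_{1-\lambda,z}(b,a)$, we may assume $0\le z<z'$. Set

$$
h=\frac{z'-z}{z'+z}\in(0,1],\qquad \sigma=(1-\lambda)\frac{z+z'}2,\qquad \tau=\lambda\,\frac{z+z'}2,
$$

and define

$$
M_h(w)=\frac1{2h}\int_{1-h}^{1+h}e^{wu}\,du=e^w\,\frac{\sinh hw}{hw},\qquad
W(h,\sigma,\tau)=2\,\frac{bM_h(-\tau)-aM_h(\sigma)}{1/\sigma+1/\tau}.
$$

Integrating $\partial_z\ell_{\lambda,z}=\lambda(1-\lambda)\big(be^{-\lambda z}-ae^{(1-\lambda)z}\big)$ gives

$$
\ell_{\lambda,z'}(a,b)-\ell_{\lambda,z}(a,b)=h\,W(h,\sigma,\tau).
$$

We must show $W(h,\sigma,\tau)\le c(a,b)$. Since $c\ge0$, we may assume $W(h,\sigma,\tau)>0$. For $h=1$ the bound holds for all $\sigma,\tau>0$, because

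$$
W(1,\sigma,\tau)=\ell_{\tau/(\sigma+\tau),\,2(\sigma+\tau)}(a,b).
$$

*Case 1: $\sigma\le\tau$.* We have $M_1(w)=\omega(|w|)M_h(w)$, where $\omega(t)=h\sinh t/\sinh ht$. Because $t\coth t$ is increasing on $(0,\infty)$, the function $\omega$ is nondecreasing, and $\omega(0+)=1$. Therefore

$$
bM_1(-\tau)-aM_1(\sigma)\ge\omega(\tau)\big[bM_h(-\tau)-aM_h(\sigma)\big]\ge bM_h(-\tau)-aM_h(\sigma).
$$

Hence $W(h,\sigma,\tau)\le W(1,\sigma,\tau)\le c(a,b)$.

*Case 2: $\sigma>\tau$.* For $\eta\in[h,1]$, the map $M_\eta$ is a smooth bijection from $\mathbb R$ to $(0,\infty)$, with positive derivative and $M_\eta(0)=1$. So the equations

$$
M_\eta(\sigma_\eta)=M_h(\sigma),\qquad M_\eta(-\tau_\eta)=M_h(-\tau)
$$

define smooth positive paths starting at $(\sigma,\tau)$. The numerator of $W(\eta,\sigma_\eta,\tau_\eta)$ is constant along them.

Let $\mathcal L(t)=\coth t-1/t$. This function is odd, and it lies in $(0,1)$ for $t>0$. We have

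$$
\partial_w\log M_\eta(w)=1+\eta\mathcal L(\eta w),\qquad \partial_\eta\log M_\eta(w)=w\,\mathcal L(\eta w).
$$

Implicit differentiation yields

$$
\frac d{d\eta}\left(\frac1{\sigma_\eta}+\frac1{\tau_\eta}\right)
=\frac{\mathcal L(\eta\sigma_\eta)}{\sigma_\eta\,[1+\eta\mathcal L(\eta\sigma_\eta)]}-\frac{\mathcal L(\eta\tau_\eta)}{\tau_\eta\,[1-\eta\mathcal L(\eta\tau_\eta)]}
\le\frac{\mathcal L(\eta\sigma_\eta)}{\sigma_\eta}-\frac{\mathcal L(\eta\tau_\eta)}{\tau_\eta}.
$$

The ratio $\mathcal L(t)/t=\sum_{n\ge1}2/(t^2+\pi^2n^2)$ is decreasing on $(0,\infty)$. So the right side is nonpositive as long as $\sigma_\eta\ge\tau_\eta$.

Follow the paths until $\sigma_\eta=\tau_\eta$ or $\eta=1$, whichever comes first. Up to that point $W$ does not decrease. At that point it is at most $c(a,b)$, by Case 1 or by the case $h=1$. □

*Proof of Theorem 1(i).* Fix $\lambda$ and drop it from the notation. Take weights $z_j=\beta(y_j-x)$ with $\beta\ne0$ and any real $x$. Let $\hat x$ be the point of $[y_1,y_k]$ nearest to $x$, and choose $i<k$ with $y_i\le\hat x\le y_{i+1}$. Put

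$$
T_j^-=\sum_{l\le j}(a_l,b_l),\qquad T_j^+=\sum_{l>j}(a_l,b_l).
$$

Summing by parts outward from $i$ gives

$$
\sum_j\ell_{z_j}(a_j,b_j)=\ell_{z_i}(T_i^-)+\ell_{z_{i+1}}(T_i^+)+\sum_{j>i}(\ell_{z_{j+1}}-\ell_{z_j})(T_j^+)+\sum_{j<i}(\ell_{z_j}-\ell_{z_{j+1}})(T_j^-).
$$

In each difference, the two weights have weakly the same sign and the first is farther from zero. Lemma 2 therefore applies, with coefficient

$$
\frac{y_{j+1}-y_j}{|y_{j+1}-x|+|y_j-x|}.
$$

Replacing $x$ by $\hat x$ can only increase these coefficients. The omitted $i$th term of $C_Y(\hat x)$ equals one. Hence

$$
\sum_j\ell_{z_j}(a_j,b_j)\le\ell_{z_i}(T_i^-)+\ell_{z_{i+1}}(T_i^+)+\big(C_Y(\hat x)-1\big)\max_{j,\pm}c(T_j^\pm). \tag{6}
$$

This inequality holds for arbitrary nonnegative $a_j,b_j$.

The first two terms on the right sum to at most $\nu(r^i)$. Also $c(T_j^\pm)\le\nu(r^j)$, by giving weight zero to the other answer of $r^j$. If $\bar\nu(r)=0$ there is nothing to prove. Otherwise, the weights (4) give

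$$
\bar\nu(r)\le C_Y(x)\max_j\nu(r^j). \tag{7}
$$

□

The lower bounds use the following reduction to quadratic loss.

**Lemma 4.** *Let $Z$ be a bounded, nonconstant random variable with mean zero and a piecewise $C^1$ quantile function. Define*

$$
v(\Lambda)=\mathbb E\max_{z\in\Lambda}(2zZ-z^2)=\mathbb E Z^2-\mathbb E\operatorname{dist}(Z,\Lambda)^2 .
$$

*There is an admissible $f$ whose location model satisfies, for every scale $Y$,*

$$
\lim_{\mu\to0}\ \frac{2\bar\nu_Y}{\mu^2}=\sup_{\alpha,\beta}v(\alpha+\beta Y).
$$

*Proof.* Let $|Z|\le K$, let $\zeta$ be the quantile function, and put $J(u)=\int_u^1\zeta$. Then $J$ is Lipschitz, positive on $(0,1)$ and zero at both endpoints. The solution of $F'=J(F)$ with $F(0)=\frac12$ is therefore a distribution function with a positive density $f$ on $\mathbb R$. Off a finite set, $-f'/f=\zeta(F)$. So $f$ is admissible, and $-f'/f$ has the law of $Z$ under $f$.

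In the location model, $|\xi|\le2K\mu$ and $\xi/(2\mu)\to-f'/f$ almost everywhere. Moreover, $f_L^\lambda f_H^{1-\lambda}=f\cdot(1+O(\mu))$ uniformly. Bounding $\chi''$ gives

$$
e^{-|t|}\le\frac{2\chi(t)}{\lambda(1-\lambda)t^2}\le e^{|t|}. \tag{8}
$$

Suppose $\Lambda$ misses $[-5K\mu,5K\mu]$. Then $|\xi-z|>3K\mu$ for all $z\in\Lambda$. Since $\chi$ is monotone on each side of zero, (5) and (8) give $V_\lambda(\Lambda)\le0$ for small $\mu$. Likewise $v(\Lambda/2\mu)\le0$. Such sets can be discarded from both suprema.

For every other $\Lambda$, the distance $\operatorname{dist}(\xi,\Lambda)$ is at most $7K\mu$. By (8) and the same monotonicity,

$$
\min_{z\in\Lambda}\chi(\xi-z)=\tfrac12\lambda(1-\lambda)\operatorname{dist}(\xi,\Lambda)^2+O(\mu^3).
$$

Distance to a set is 1-Lipschitz, so (5) and bounded convergence give

$$
V_\lambda(\Lambda)=2\lambda(1-\lambda)\,\mu^2\,v(\Lambda/2\mu)+o(\mu^2),
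$$

uniformly in $\lambda$ and in these $\Lambda$. Take suprema and apply Lemma 1. □

*Proof of Theorem 1(ii).* Let $Z_\infty$ have density $\frac12(1+z^2)^{-3/2}$, a rescaled Student $t_2$ law. Direct integration gives

$$
J_\infty(u)=\sqrt{u(1-u)},\qquad G(t):=\mathbb E(Z_\infty-t)_+=\tfrac12\big(\sqrt{1+t^2}-t\big).
$$

Let $Z_K$ be $Z_\infty$ clipped to $[-K,K]$, and let $f^K$ be the density supplied by Lemma 4. Clipping lowers $J$ on $[\frac12,1]$. By symmetry, $0\le J_K\le J_\infty$ everywhere.

First take a two-point set $\Lambda$. Let $A$ be the event that its upper point is nearest to $Z_K$, and let $u=\mathbb P(A)$. If $u\in\{0,1\}$, then $v(\Lambda)\le0$. Otherwise, maximizing over the two points with $A$ fixed gives

$$
v(\Lambda)\le\frac{\mathbb E[Z_K\mathbb 1_A]^2}{u(1-u)}=\frac{J_K(1-u)^2}{u(1-u)}\le1 .
$$

Next choose $i$ with $C_Y(y_i)=C(Y)$, and take $\Lambda=\beta(Y-y_i)$ with $\beta>0$. Put $t_j=|\tfrac12(y_j+y_{j+1})-y_i|$. Telescoping outward from $0\in\Lambda$ and using the symmetry of $Z_K$,

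$$
v(\Lambda)=\sum_{j<k}2\beta\,(y_{j+1}-y_j)\,\mathbb E(Z_K-\beta t_j)_+ .
$$

As $K\to\infty$, the expectations tend to $G(\beta t_j)$. Since $4tG(t)\to1$ as $t\to\infty$, sending $\beta\to\infty$ afterwards gives

$$
\sum_{j<k}\frac{y_{j+1}-y_j}{2t_j}=C(Y).
$$

By Lemma 4, $\liminf_{K\to\infty}\lim_{\mu\to0}\bar\nu_Y/\nu_2\ge C(Y)$. Part (i) supplies the matching upper bound. □

### A.2 Proofs for Section 4

*Proof of Proposition 2.* If $\bar\nu(r)>0$, combine (4) and (7). Otherwise the claim is trivial. □

*Proof of Theorem 2(i).* Let $r$ be a $k$-star system with $\bar\nu(r)>0$. By (4), $\bar\nu(r)\le V_\lambda(\Lambda)$ for some $\lambda$ and some $k$-term progression $\Lambda$ whose convex hull contains $0$. Let $\beta>0$ be its step. I replace $\Lambda$ by a fine progression near zero and a coarse one that spans it.

Set $D=(m-2)\beta$. Choose $u\in(0,D)$ with $\chi(u)=\chi(u-D)$, and let $U=[u-D,u]$. By convexity, $\chi\le\chi(u)$ on $U$.

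- Let $\Lambda_1$ consist of $m$ consecutive points of $\Lambda+\beta\mathbb Z$, starting from the largest one that is at most $u-D$. Its convex hull contains $U$.
- Let $\Lambda_2$ consist of those $w\in D\mathbb Z$ for which $w+[u-D,u)$ meets the convex hull of $\Lambda$. That hull contains $0$ and has length at most $(n-1)D$. So $\Lambda_2$ is a progression of at most $n$ terms, it contains $0$, and $\Lambda_2+U$ covers the hull.

Write $\delta_\Lambda(\xi)=\min_{z\in\Lambda}\chi(\xi-z)$. I claim that, for every real $\xi$,

$$
\delta_{\Lambda_1}(\xi)+\delta_{\Lambda_2}(\xi)\le\chi(\xi)+\delta_\Lambda(\xi). \tag{9}
$$

Suppose first that $\xi$ lies in the convex hull of $\Lambda_1$. The best point of $\Lambda+\beta\mathbb Z$ is adjacent or equal to $\xi$, so it belongs to $\Lambda_1$. Thus $\delta_{\Lambda_1}(\xi)\le\delta_\Lambda(\xi)$. Since $0\in\Lambda_2$, also $\delta_{\Lambda_2}(\xi)\le\chi(\xi)$, and (9) follows.

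Suppose next that $\xi>\max\Lambda_1\ge u$. Then $\delta_{\Lambda_1}(\xi)\le\chi(\xi-u)$. It suffices to show

$$
\delta_{\Lambda_2}(\xi)-\delta_\Lambda(\xi)\le g(\xi),\qquad\text{where } g(t)=\chi(t)-\chi(t-u).
$$

The function $g$ is increasing because $\chi$ is convex. Let $w=\max\Lambda_2\ge0$.

- If $\xi\le w+u$, then $\xi\in\Lambda_2+U$. The left side is at most $\chi(u)=g(u)\le g(\xi)$.
- If $\xi>w+u$, then $\delta_\Lambda(\xi)\ge\chi(\xi-w-u)$, because $\max\Lambda\le w+u$. The left side is at most $g(\xi-w)\le g(\xi)$.

The case $\xi<\min\Lambda_1$ follows by reflection, with $\chi(-\,\cdot)$ and $D-u$ in place of $\chi$ and $u$. This proves (9).

By (5), (9) and Lemma 1,

$$
V_\lambda(\Lambda)\le V_\lambda(\Lambda_1)+V_\lambda(\Lambda_2)\le\bar\nu_m+\bar\nu_n .
$$

□

*Proof of Theorem 2(ii).* Let $r$ have $k+1$ stars, with $\bar\nu(r)>0$ and optimal weights (4). Reversing the scale if necessary, assume $x\le(k+2)/2\le k$. Replacing $z_{k+1}$ by $z_k$ gives feasible weights for the $k$-star system $\min\{r,k\}$. By Lemma 2, the objective falls by at most

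$$
\frac{c(a_{k+1},b_{k+1})}{2k+1-2x}\le\frac{\nu_2}{k-1}.
$$

□

*Proof of Theorem 2(iii).* The case $\gamma=1$ is trivial, so let $d=\lceil\gamma\rceil\ge2$. Note that $\bar\nu_k$ is nondecreasing in $k$.

*Upper bound.* Induction on part (i) gives $\bar\nu_{(m-2)^d+1}\le d\,\bar\nu_m$. By part (ii), each further star adds at most $\nu_2/(m-2)^d$. Since $\nu_2\le\bar\nu_m$,

$$
R(\lfloor m^\gamma\rfloor,m)\le R(m^d,m)\le d+\frac{m^d-(m-2)^d}{(m-2)^d}\longrightarrow d .
$$

*Lower bound.* Let $B$ be the largest integer with $2B^{d-1}+1\le\lfloor m^\gamma\rfloor$. Because $\gamma>d-1$, we have $B/m\to\infty$. Take $m$ large enough that $B\ge2$.

For $M\ge2$, let $Z$ take each of the values $\pm MB^i$ with probability $\frac12(MB^i)^{-2}$, for $i=0,\dots,d-1$. Otherwise let $Z=0$. Then

$$
\mathbb EZ^2=d,\qquad \mathbb P(Z\ne0)\le2/M^2\le\tfrac12.
$$

A progression with $\lfloor m^\gamma\rfloor$ terms and step $M$ can contain the whole support of $Z$. It then has $v=d$.

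Now let $\Lambda$ be an $m$-term progression with step $\beta>0$ and $v(\Lambda)>0$. Let $z_0$ be its point nearest to zero. Since $\mathbb E\operatorname{dist}(Z,\Lambda)^2<d$, the atom at zero forces $z_0^2\le2d$. The translate $\Lambda'=\Lambda-z_0$ contains zero. Minkowski's inequality on the event $\{Z\neq0\}$ gives

$$
\|\operatorname{dist}(Z,\Lambda')\|_2\le\|\operatorname{dist}(Z,\Lambda)\|_2+2\sqrt d/M .
$$

Hence $v(\Lambda)\le v(\Lambda')+O(d/M)$, uniformly in $\Lambda$.

The pair of atoms $\pm MB^i$ contributes nothing to $v(\Lambda')$ if $MB^i\le\beta/2$. In every case it contributes at most $\min\{1,\,2m\beta/(MB^i)\}$, because $\Lambda'\subset[-m\beta,m\beta]$. So the first pair above $\beta/2$ contributes at most $1$, and the pair $l$ places beyond it contributes at most $4mB^{-l}$. Thus

$$
v(\Lambda')\le1+\frac{4m}{B-1}.
$$

Apply Lemma 4 and then send $M\to\infty$. Using only admissible location models, this gives

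$$
R(\lfloor m^\gamma\rfloor,m)\ge\frac d{1+4m/(B-1)}\longrightarrow d .
$$

□

### A.3 Proof for Section 5

*Proof of Theorem 3.* Because $f_L$ and $f_H$ are positive, the same outcomes in $Y\cup\{\emptyset\}$ have positive probability in both states. Apply Lemma 3 as in the proof of Proposition 1. The quantity $1-\Phi^*$ is now exactly (3), which proves the first claim.

By continuity, we may restrict (3) to $\beta\neq0$. Multiply (6) by $p$ and add the term for non-submission to both sides. That term and the first two terms on the right sum to at most $\rho(r^i,p)$. Setting the other weights to zero shows that $p\,c(T_j^\pm)\le\rho(r^j,p)$. Therefore

$$
\rho(r,p)\le C(Y)\max_j\rho(r^j,p).
$$

Finally, $\rho(r^j,\cdot)$ is a supremum of affine functions, and it vanishes at $0$ by (2). Convexity then gives

$$
\rho(r^j,p')\ge\frac{p'}{p}\,\rho(r^j,p)\ge C(Y)\,\rho(r^j,p).
$$

Maximizing over $j$ completes the proof. □
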